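\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Short Closed Paths for Underactuated Marine Vessels at Constant Surge Speed in Moderate Ocean Currents: A Critical Current Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether an ocean current lets an underactuated vessel keep circling a loop that would be too short in still water. We use the standard model with linear damping, a constant relative surge speed $u$, and a constant current of speed $c\le u/2$, under the usual non-singularity condition on the heading. Let $X\neq0$ and $Y<0$ be the yaw-coupling and damping coefficients of the sway equation. If $2c^2+\pi|X|c\le u^2$, a simple closed path can be followed from some initial state, with bounded sway velocity and yaw rate, if and only if its length exceeds $2\pi|X/Y|$. This bound on the current is exact: whenever it is violated, some shorter simple paths can be followed. Self-intersecting paths behave differently. For every nonzero rotation number, an arbitrarily weak current lowers the infimum of the feasible lengths, by the fraction $c^2/(4u^2)+O(c^4)$.
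\end{abstract}

\section{Introduction}
This paper studies which closed paths an underactuated marine vessel can follow at a constant surge speed. Turning excites the sway velocity, which is not actuated, so a path that turns too much cannot be followed indefinitely. Much is known about paths that a particular controller can handle, and much less about paths that no controller can handle.

Existing analyses of the sway velocity rely on pointwise curvature bounds. Belleter, Paliotta, Maggiore and Pettersen \cite{jordan} obtain bounded sway on Jordan curves of sufficiently small curvature. Constant unknown currents are treated locally in \cite{local}, and globally by Belleter, Maghenem, Paliotta and Pettersen \cite{global}, whose work is our starting point. For the sway equation $\dot v_r=Xr+Yv_r$ at constant surge speed, the bound in \cite{global} reads $\max|\kappa|<1/(2\ell)$, where $\ell=|X/Y|$. It is also described as necessary in \cite[Lemma~2]{global}, but the Lyapunov estimate given there only yields sufficiency. The same method is applied to formations in \cite{eek,matous}. More recently, Pettersen and Krsti\'c \cite{pk} reduced a class of vessels to a unicycle, by steering a point that moves relative to the hull and using the surge speed as a control. Here, as in \cite{global}, the output is the pivot point and the surge speed is prescribed.

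Length and average curvature do appear in the literature on bicycles. Consolini and Maggiore \cite{cm} give an average-curvature condition for riding along a convex closed path. Bor, Hern\'andez-Lamoneda and Tabachnikov \cite{bht} show that a convex front track with hyperbolic monodromy is longer than $2\pi$ bicycle lengths. These results concern other equations and involve no ambient flow.

The curvature bound of \cite{global} does not contain the current. It is natural to ask whether this is a property of the vessel or of the estimate: \emph{can a current help a vessel to turn?} In still water, integrating the sway equation shows that a loop of rotation number $k$ must be longer than $2\pi|k|\ell$. In a current this argument breaks down. The vessel covers less ground per unit of time going upstream, so the damping removes more sway per unit of length. Going downstream it removes less. The question is which effect prevails over a lap.

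We answer this question for currents of speed $c$ at most half the surge speed $u$, under the non-singularity condition of \cite{global} restricted to the path. The answer depends on the topology of the path. For simple closed paths there is a critical speed
\begin{equation}\label{eq:crit}
c_*\triangleq\tfrac14\Big(\sqrt{\pi^2X^2+8u^2}-\pi|X|\Big),
\end{equation}
the positive root of $2c^2+\pi|X|c=u^2$. For $c\le c_*$, a simple closed path of any shape admits a motion with bounded sway and yaw rate exactly when it is longer than $2\pi\ell$. For $c>c_*$, some shorter simple paths admit one (Theorem~\ref{thm:simple}). If self-intersections are allowed, every nonzero current helps (Theorem~\ref{thm:loops}). The feasibility of long paths is elementary. The main contribution is the infeasibility of all short simple paths up to and including $c=c_*$. To our knowledge, no such result has appeared before.

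The paper is organized as follows. Sections~\ref{sec:model} and~\ref{sec:problem} state the model and the problem. Section~\ref{sec:param} reduces the motion on the path to a scalar equation, which is analysed in Section~\ref{sec:analysis}. Section~\ref{sec:case} constructs the short paths, and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Vehicle Model}\label{sec:model}
We use the model of \cite{global}. The position of the pivot point is written as $p=x+iy\in\mathbb C$, with the real axis along the current:
\begin{subequations}\label{eq:model}
\begin{align}
\dot p&=e^{i\psi}(u_r+iv_r)+c, & \dot\psi&=r,\\
\dot v_r&=X(u_r)r+Y(u_r)v_r,\\
\dot u_r&=F_u(u_r,v_r,r)+\tau_u, & \dot r&=F_r(u_r,v_r,r)+\tau_r.\label{eq:act}
\end{align}
\end{subequations}
Here $\psi$ is the heading, $r$ is the yaw rate, and $u_r,v_r$ are the surge and sway velocities relative to the water. The inputs $\tau_u,\tau_r$ are unconstrained. The functions $X(\cdot),Y(\cdot)$ are affine and $F_u,F_r$ are polynomials. We fix a desired surge speed $u>0$ and abbreviate $X=X(u)$ and $Y=Y(u)$.

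\begin{assumption}\label{as:current}
The current is constant and $0\le c\le u/2$.
\end{assumption}
\begin{assumption}\label{as:hull}
The coefficients satisfy $Y<0$ and $X\ne0$.
\end{assumption}
Assumption~\ref{as:current} covers the currents admitted in \cite{global}. We shall write
\[
a\triangleq|X|,\quad b\triangleq-Y,\quad \varsigma\triangleq\operatorname{sgn}X,\quad \ell\triangleq a/b,\quad D\triangleq u^2-c^2,\quad \Gamma\triangleq u/\sqrt D\in[1,2/\sqrt3].
\]

\section{Problem Definition}\label{sec:problem}
A \emph{closed path} of length $L$ is a smooth $L$-periodic map $P:\mathbb R\to\mathbb C$ with $P'(\theta)=e^{i\gamma(\theta)}$, where $\gamma$ is continuous. Its \emph{rotation number} $k$ is defined by $\gamma(\theta+L)=\gamma(\theta)+2\pi k$. The path is \emph{simple} if it is injective on $[0,L)$, in which case $k=\pm1$.

\begin{definition}
The path $P$ is \emph{feasible} if, for some inputs and some initial state, \eqref{eq:model} has a solution on $[0,\infty)$ such that $v_r$ and $r$ are bounded, $u_r(t)\to u$, and $p(t)-P(\theta(t))\to0$ for some Lipschitz function $\theta(t)\to+\infty$.
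\end{definition}

An infeasible path therefore cannot be followed in this sense by any controller, even one that knows the current and selects the initial state. Our goal is to find out how short a feasible path can be. Reflection in the real axis, together with $(\psi,v_r,r)\mapsto-(\psi,v_r,r)$, preserves feasibility. Hence we take $k\ge0$ in all proofs.

\section{Parametrisation of the Motion on the Path}\label{sec:param}
Let $u_r\equiv u$, and put $q\triangleq\varsigma v_r$ and $z\triangleq q-a\psi$. The sway equation becomes $\dot z=-bq$, which no longer contains $r$. We call $(q,\psi)\in\mathbb R^2$ a \emph{state}. Since $c<u$, each state has a unique ground speed $\sigma>0$ and course $\gamma$ satisfying
\begin{equation}\label{eq:course}
\sigma e^{i\gamma}=e^{i\psi}(u+i\varsigma q)+c,\qquad|\psi-\gamma|<\pi/2.
\end{equation}
From $|\sigma e^{i\gamma}-c|^2=u^2+q^2$ we get
\begin{equation}\label{eq:speed}
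\sigma^2-q^2=D+2c\sigma\cos\gamma.
\end{equation}

Fix $\gamma$ and let $\phi=\psi-\gamma$. Then \eqref{eq:course} gives $v_r=(c\sin\gamma-u\sin\phi)/\cos\phi$. This is a decreasing diffeomorphism from $(-\pi/2,\pi/2)$ onto $\mathbb R$, and
\begin{equation}\label{eq:Cr}
\frac{\partial z}{\partial q}\Big|_\gamma=1+\frac{X\cos^2\phi}{u-c\sin\gamma\sin\phi}.
\end{equation}
The maximum of $\cos^2\phi/(u-c\sin\gamma\sin\phi)$ over $\phi$ and $\gamma$ is $2/(u+\sqrt D)$. So \eqref{eq:Cr} is positive everywhere exactly when the following holds.

\begin{condition}\label{cond}
$X>-\frac12\big(u+\sqrt{u^2-c^2}\big)$.
\end{condition}
\begin{remark}
The quantity \eqref{eq:Cr} is the coefficient $C_r$ of \cite[Condition~1]{global} when all errors vanish. Under Assumption~\ref{as:current}, Condition~\ref{cond} holds whenever $X\ge-0.93u$.
\end{remark}

Assumptions~\ref{as:current}--\ref{as:hull} and Condition~\ref{cond} are in force from now on. Since $|q-z-a\gamma|<\pi a/2$, the pair $(\gamma,z)$ is a global smooth coordinate system for the states. Define $H(\gamma,z)\triangleq q/\sigma$. On the path we have $\dot\theta=\sigma$, so the forward motions along $P$ correspond to the solutions of
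\begin{equation}\label{eq:ode}
\frac{dz}{d\theta}=-bH(\gamma(\theta),z).
\end{equation}
We have $H(\gamma+2\pi,z-2\pi a)=H(\gamma,z)$, and $H\to\pm1$ uniformly as $z+a\gamma\to\pm\infty$. By \eqref{eq:speed},
\begin{equation}\label{eq:Hbound}
H^2=1-\frac{2c\cos\gamma}{\sigma}-\frac{D}{\sigma^2}\le1+\frac{c^2}{D}\min\{\cos\gamma,0\}^2\le\Gamma^2.
\end{equation}
In particular the solutions of \eqref{eq:ode} are global, and $H<1$ wherever $c\cos\gamma\ge0$.

\begin{lemma}[Reduction to one lap]\label{lem:lap}
For a closed path with $k\ge0$ the following are equivalent:
\begin{enumerate}
\item[(a)] the path is feasible;
\item[(b)] some solution of \eqref{eq:ode} satisfies $z(\theta+L)=z(\theta)-2\pi ka$ for all $\theta$;
\item[(c)] some solution of \eqref{eq:ode} satisfies $\int_0^LH\,d\theta\ge2\pi k\ell$.
\end{enumerate}
They hold whenever $L>2\pi k\ell$.
\end{lemma}
The proof uses compactness and the monotonicity of the return map. It also shows that a feasible path is traced exactly by a periodic motion with smooth periodic inputs.

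\section{Feasibility Analysis}\label{sec:analysis}
For $k=1$ and a solution as in Lemma~\ref{lem:lap}(b), integration of \eqref{eq:ode} gives
\begin{equation}\label{eq:balance}
L-2\pi\ell=\int_0^L(1-H)\,d\theta.
\end{equation}
The integrand can be negative on the upstream parts of the path. For simple paths and $0<c\le c_*$ we show that the integral is nevertheless positive, in three steps.
\begin{enumerate}
\item From the simplicity of the path we derive a family of integral inequalities.
\item We bound $1-H$ from below by a positive combination of their integrands.
\item We apply both results to the running minimum of $z$.
\end{enumerate}

For an angle $\nu\in\mathbb R$ define
\begin{equation}\label{eq:Z}
Z_\nu(\gamma,z)\triangleq z+2\pi aj,\quad\text{where $j\in\mathbb Z$ is such that }\ \nu-\tfrac{3\pi}2\le\gamma-2\pi j<\nu+\tfrac\pi2.
\end{equation}
This is the value of $z$ after whole turns have been subtracted from the heading. It is nonincreasing in $\nu$.

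\begin{lemma}[Chord inequality]\label{lem:chord}
Let $P$ be simple with $k=1$. Let $\bar z:\mathbb R\to\mathbb R$ be nonincreasing with $\bar z(\theta+L)=\bar z(\theta)-2\pi a$. Then for all $\nu\in\mathbb R$ and $\zeta\in[-\infty,\infty)$,
\[
\int_0^L\ind\big\{Z_\nu(\gamma(\theta),\bar z(\theta))\le\zeta\big\}\cos(\gamma(\theta)-\nu)\,d\theta\ge0.
\]
\end{lemma}
The proof cuts the enclosed region into chords perpendicular to $e^{i\nu}$ and compares the two ends of each chord. The relation between the tangent angles at adjacent crossings is familiar from the theory of meanders, see e.g.\ \cite{fr}.

For the second step let $0<c\le c_*$. A change of the time unit multiplies $u,c,a,b,q,z$ by a common factor and leaves $\ell$ and $H$ unchanged. We choose it so that $(u^2-2c^2)/(\pi c)=1$. Then $c\le c_*$ and Assumption~\ref{as:current} become
\begin{equation}\label{eq:norm}
u^2=2c^2+\pi c,\qquad 0<a\le1,\qquad 0<c\le\pi/2.
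\end{equation}
For $\omega\ge\omega_*\triangleq2\sqrt{(c+\pi)^2-4}$ let
\[
f(\omega,\gamma)\triangleq c\,\frac{\omega\cos\gamma-\sin\gamma}{1+\omega^2},\qquad \nu(\omega)\triangleq-2\arctan\frac1\omega,
\]
and set $f(\infty,\gamma)=0$. Then $|f|<1$, the function $\nu$ is increasing, and
\begin{equation}\label{eq:df}
\frac{\partial f}{\partial\omega}=-\frac{c}{1+\omega^2}\cos(\gamma-\nu(\omega)).
\end{equation}

\begin{lemma}[Pointwise bound]\label{lem:mult}
Under \eqref{eq:norm} there is a nondecreasing function $\zeta:[\omega_*,\infty)\to[-\infty,\infty)$ such that
\[
\hat\omega(\gamma,z)\triangleq\inf\{\omega\ge\omega_*:Z_{\nu(\omega)}(\gamma,z)\le\zeta(\omega)\}\in[\omega_*,\infty]
\]
satisfies $f(\hat\omega(\gamma,z),\gamma)\le1-H(\gamma,z)$ for all $(\gamma,z)$.
\end{lemma}
The idea is that, for fixed $\omega$, the states with $f(\omega,\gamma)>1-H$ form a family with large sway and a family with small sway. When $c\le c_*$, a level set of $Z_{\nu(\omega)}$ separates the two families.

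\begin{theorem}\label{thm:simple}
Let Assumptions~\ref{as:current}--\ref{as:hull} and Condition~\ref{cond} hold.
\begin{enumerate}
\item[(i)] If $2c^2+\pi|X|c\le u^2$, a simple closed path is feasible if and only if $L>2\pi\ell$.
\item[(ii)] If $2c^2+\pi|X|c>u^2$, there is a feasible simple closed path with $L<2\pi\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is proved in Section~\ref{sec:snake}, and sufficiency in (i) is contained in Lemma~\ref{lem:lap}. For necessity, let $P$ be simple and feasible with $k=1$, and take $z$ as in Lemma~\ref{lem:lap}(b). If $c=0$, then $H<1$ and \eqref{eq:balance} gives the claim. Otherwise we may assume \eqref{eq:norm}.

Let $\bar z(\theta)=\min_{\theta'\le\theta}z(\theta')$. This function is continuous and satisfies the hypotheses of Lemma~\ref{lem:chord}. The set $E=\{z>\bar z\}$ is open and $L$-periodic. Each of its components is a bounded interval with equal values of $z$ at the two ends, so $H$ integrates to zero over it. Hence \eqref{eq:balance} and Lemma~\ref{lem:mult} give
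\begin{equation}\label{eq:main}
L-2\pi\ell=\int_{[0,L]\setminus E}(1-H)\,d\theta+\int_{[0,L]\cap E}1\,d\theta
\ \ge\ \int_0^Lf(\hat\omega(\gamma,\bar z),\gamma)\,d\theta,
\end{equation}
where we used $z=\bar z$ off $E$ and $f<1$ on $E$.

The inequality in \eqref{eq:main} is strict. Indeed, there is a point with $e^{i\gamma}=i$. Near it, $\min\{1,1-H\}$ is bounded below by a positive constant, while $f(\omega,\gamma)\le|\cos\gamma|$ for every $\omega$.

Since $Z_{\nu(\omega)}$ is nonincreasing in $\omega$ and $\zeta$ is nondecreasing, the inequality $Z_{\nu(\omega)}\le\zeta(\omega)$ holds for $\omega>\hat\omega$ and fails for $\omega<\hat\omega$. By \eqref{eq:df} and Fubini's theorem, the last integral in \eqref{eq:main} equals
\[
\int_{\omega_*}^\infty\frac{c}{1+\omega^2}\int_0^L\ind\big\{Z_{\nu(\omega)}(\gamma,\bar z)\le\zeta(\omega)\big\}\cos(\gamma-\nu(\omega))\,d\theta\,d\omega.
\]
This is nonnegative by Lemma~\ref{lem:chord}. Therefore $L>2\pi\ell$.
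\end{proof}

Without simplicity there is no positive critical speed. To state the result, let $c>0$ and let $h(q)\triangleq q/(\sqrt{u^2+q^2}-c)$, which is the value of $H$ on an upstream course. For $q\ge0$, \eqref{eq:Hbound} gives
\begin{equation}\label{eq:h}
h(q)^2=\Gamma^2-D\Big(\frac1\sigma-\frac cD\Big)^2,\qquad\sigma=\sqrt{u^2+q^2}-c.
\end{equation}
Thus $h$ attains its maximum $\Gamma$ at $q_*\triangleq u\sqrt D/c$, and decreases strictly to $1$ on $[q_*,\infty)$.

\begin{theorem}\label{thm:loops}
Let Assumptions~\ref{as:current}--\ref{as:hull} and Condition~\ref{cond} hold, with $c>0$. For $k\ne0$ let $L_k$ be the infimum of the lengths of the feasible closed paths with rotation number $k$, and let $\Gamma_k\triangleq h(q_*+2\pi|k|a)$. Then
\begin{equation}\label{eq:Lk}
\frac{4\pi|k|\ell}{1+\Gamma}\le L_k\le\frac{4\pi|k|\ell}{1+\Gamma_k}<2\pi|k|\ell.
\end{equation}
In particular, for fixed $u,X,Y,k$ we have $L_k=2\pi|k|\ell\,\big(1-c^2/(4u^2)+O(c^4)\big)$ as $c\to0$.
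\end{theorem}
\begin{proof}
The function $x\mapsto(1+c^2\min\{x,0\}^2/D)^{1/2}$ is convex, with values $\Gamma$ at $-1$ and $1$ at $1$. So \eqref{eq:Hbound} gives
\[
H\le\tfrac12(\Gamma+1)-\tfrac12(\Gamma-1)\cos\gamma.
\]
Since $\int_0^L\cos\gamma\,d\theta=0$, Lemma~\ref{lem:lap}(c) yields the lower bound. The upper bound is proved in Section~\ref{sec:loop}, and the last inequality holds because $\Gamma_k>1$.

At $q=q_*+2\pi|k|a$ we have $0\le\sigma-D/c\le2\pi|k|a$. Hence \eqref{eq:h} gives $0\le\Gamma^2-\Gamma_k^2\le4\pi^2k^2a^2c^4/D^3$. Together with $\Gamma=1+c^2/(2u^2)+O(c^4)$, this proves the expansion.
\end{proof}

\begin{remark}
Both cases of Theorem~\ref{thm:simple} occur within our assumptions. For diagonal inertia and damping matrices, $X=-(m_{11}/m_{22})u$. The ratios $m_{11}/m_{22}=0.5$, $0.75$ and $0.9$ give $c_*/u\approx0.42$, $0.33$ and $0.29$. For every hull with $|X|\le u$ we have $c_*>0.27u$. For comparison, the simulations of \cite{global} use $c<0.25u$.
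\end{remark}

\section{Case Study}\label{sec:case}
In this section we complete the proofs of both theorems with two explicit families of paths.

We use the following averaging argument. Let $P_n$ be closed paths with length $L$, rotation number $k$, and tangent angles $\gamma_n$ that are uniformly bounded on $[0,L]$. Suppose that for each $z$ the functions $H(\gamma_n(\cdot),z)$ converge weakly in $L^2(0,L)$ to $\bar H(\cdot,z)$. Recall that $H$ is bounded and locally Lipschitz. By the Arzel\`a--Ascoli theorem and uniqueness, the solutions of \eqref{eq:ode} with a fixed initial value converge uniformly to the solution of
\begin{equation}\label{eq:avg}
dz/d\theta=-b\bar H(\theta,z)
\end{equation}
with that initial value. The integrals $\int_0^LH\,d\theta=(z(0)-z(L))/b$ converge as well. So if some solution of \eqref{eq:avg} has $\int_0^L\bar H\,d\theta>2\pi k\ell$, then $P_n$ is feasible for large $n$ by Lemma~\ref{lem:lap}.

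We describe $C^1$ curves whose lengths tend to $L$. Each is then replaced by a smooth curve that is close in $C^1$, and rescaled to length $L$. If the approximations are close enough, this preserves simplicity, the rotation number and the weak limit.

\subsection{Serpentine path}\label{sec:snake}
Take $2n$ horizontal legs over the interval $-L/(2n)\le x\le0$, at heights $-j/n^2$ for $j=0,\dots,2n-1$. Run through them from top to bottom in alternating directions, starting upstream, and join consecutive legs by semicircles. Close the curve by one semicircle in $\{x\ge0\}$, from the end of the last leg to the origin.

This curve is simple with $k=1$, and the semicircles have total length $O(1/n)$. On the legs, $\gamma$ alternates between $-\pi$ and $0$. Hence
\[
\bar H(z)=\tfrac12\big(H(-\pi,z)+H(0,z)\big).
\]
Let $q_-$ and $q_+$ be the values of $q$ at $(-\pi,z)$ and $(0,z)$. On both courses $q=z+a\gamma-a\varsigma\arctan(q/u)$. Thus $q_\pm=z+O(1)$ and $q_+-q_-\to\pi a$ as $z\to\infty$. The corresponding values of $H$ are
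\[
\frac{q_\pm}{\sqrt{u^2+q_\pm^2}\pm c}=1\mp\frac c{q_\pm}+\frac{2c^2-u^2}{2q_\pm^2}+O(z^{-3}),
\]
and therefore
\begin{equation}\label{eq:snake}
\bar H(z)=1+\frac{2c^2+\pi ac-u^2+o(1)}{2z^2}.
\end{equation}

Suppose that $2c^2+\pi ac>u^2$. Then $\bar H>1$ on some half-line $[z_1,\infty)$. The solution of \eqref{eq:avg} with $z(0)=z_1+2\pi\Gamma a$ stays in this half-line for $0\le\theta\le2\pi\ell$. So $\int_0^L\bar H\,d\theta>2\pi\ell$ for $L=2\pi\ell$, and also for slightly smaller $L$. This proves Theorem~\ref{thm:simple}(ii).

\subsection{Looped path}\label{sec:loop}
Let $k\ge1$ and $4\pi k\ell/(1+\Gamma_k)<L\le2\pi k\ell$, and let $m\ge k$ be an integer. Take a counterclockwise stadium with two horizontal legs of length $L/2$ and end caps of radius $1/n$. Insert $m$ counterclockwise circles of radius $1/n$ after the upstream leg, and $m+1-k$ clockwise ones after the downstream leg. The rotation number is $k$. As $n\to\infty$ with $m$ fixed, $\gamma_n$ tends to $-\pi$ on $(0,L/2)$ and to $2\pi m$ on $(L/2,L)$.

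Choose the solution of \eqref{eq:avg} with $q=q_*$ at the end of the upstream leg. Going backwards along this leg, $z$ and $q$ increase, and $\psi$ changes by less than $\pi/2$. Hence on this leg
\[
0\le q-q_*\le\tfrac12b\Gamma L+\tfrac12\pi a\le2\pi ka,
\]
so that $H\ge\Gamma_k$. On the downstream leg, $z$ stays in a bounded interval that does not depend on $m$. There $H\to1$ uniformly as $m\to\infty$. Since $(1+\Gamma_k)L/2>2\pi k\ell$, we obtain $\int_0^L\bar H\,d\theta>2\pi k\ell$ for large $m$. This proves the upper bound in \eqref{eq:Lk}.

\begin{remark}
Both constructions exploit a sway velocity that is larger downstream than upstream. The extra loops make the difference as large as desired. On the serpentine it comes from a single half turn and is about $\pi|X|$, which explains the factor $\pi$ in \eqref{eq:crit}. These paths involve large sway velocities and yaw rates. They determine the limits of the model \eqref{eq:model}, and are not proposed as practical manoeuvres.
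\end{remark}

\section{Conclusions}\label{sec:concl}
We have determined when a constant current shortens the closed paths that an underactuated vessel can follow at constant surge speed, for $c\le u/2$ and under Condition~\ref{cond}. Up to the critical speed \eqref{eq:crit}, the feasible simple paths are exactly those of still water, namely those longer than $2\pi|X/Y|$. Above it, some shorter simple paths become feasible. If the path may cross itself, every nonzero current gives a reduction. Our proof of Lemma~\ref{lem:mult} uses $c\le u/2$, and we leave open whether Theorem~\ref{thm:simple}(i) extends to $u/2<c\le c_*$. This range is nonempty only when $|X|<u/\pi$.

\begin{thebibliography}{99}
\bibitem{global} D.J.W. Belleter, M. Maghenem, C. Paliotta, and K.Y. Pettersen. Observer based path following for underactuated marine vessels in the presence of ocean currents: A global approach -- with proofs. arXiv:1810.06974, 2018.
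\bibitem{jordan} D.J.W. Belleter, C. Paliotta, M. Maggiore, and K.Y. Pettersen. Path following for underactuated marine vessels. In \emph{IFAC Symposium on Nonlinear Control Systems}, 2016.
\bibitem{bht} G. Bor, L. Hern\'andez-Lamoneda, and S. Tabachnikov. Bicycle tracks with hyperbolic monodromy -- results and conjectures. arXiv:2412.18676, 2024.
\bibitem{cm} L. Consolini and M. Maggiore. Control of a bicycle using virtual holonomic constraints. \emph{Automatica}, 49, 2013.
\bibitem{docarmo} M.P. do Carmo. \emph{Differential Geometry of Curves and Surfaces}. Prentice-Hall, 1976.
\bibitem{eek} \AA. Eek, K.Y. Pettersen, E.-L.M. Ruud, and T.R. Krogstad. Formation path following control of underactuated USVs -- with proofs. arXiv:2011.05021, 2020.
\bibitem{fr} G. Fusco and C. Rocha. A permutation related to the dynamics of a scalar parabolic PDE. \emph{J. Differential Equations}, 91, 1991.
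\bibitem{local} M. Maghenem, D.J.W. Belleter, C. Paliotta, and K.Y. Pettersen. Observer based path following for underactuated marine vessels in the presence of ocean currents: A local approach -- with proofs. arXiv:1704.00573, 2017.
\bibitem{massera} J.L. Massera. The existence of periodic solutions of systems of differential equations. \emph{Duke Math. J.}, 17, 1950.
\bibitem{matous} J. Matou\v s, K.Y. Pettersen, and C. Paliotta. Formation path following control of underactuated AUVs -- with proofs. arXiv:2111.03455, 2021.
\bibitem{pk} K.Y. Pettersen and M. Krsti\'c. Control of underactuated surface vessels---Part I: Stabilization in polar coordinates. arXiv:2611.28620, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:lap}}
Let $\Pi(z_0)=z(L)+2\pi ka$, where $z$ solves \eqref{eq:ode} with $z(0)=z_0$. The map $\Pi$ is continuous and increasing. By the periodicity of $H$, its fixed points give the solutions in (b). Moreover,
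\[
\Pi(z_0)-z_0=b\Big(2\pi k\ell-\int_0^LH\,d\theta\Big)\longrightarrow b(2\pi k\ell\mp L)\quad\text{as }z_0\to\pm\infty.
\]
The limit at $-\infty$ is positive. By the intermediate value theorem, (b) and (c) are equivalent, and they hold if $L>2\pi k\ell$.

Assume (b). Recover $(q,\psi)$ from $(\gamma(\theta),z(\theta))$, introduce time by $\dot\theta=\sigma$, and set $p=P(\theta)$, $u_r=u$ and $r=\dot\psi$. Then $v_r$ and $r$ are smooth and periodic, and \eqref{eq:act} defines smooth periodic inputs. This proves (a).

Assume (a). Choose $t_n\to\infty$ with $\theta(t_n+1)\ge\theta(t_n)$, and translate $(p,\psi,v_r,\theta)$ in time by $t_n$. The translates are uniformly Lipschitz. After subtracting multiples of $2\pi$ from $\psi$ and of $L$ from $\theta$, a subsequence converges locally uniformly on $\mathbb R$. Note that $(X(u_r)-X)r$ and $(Y(u_r)-Y)v_r$ tend to zero. Passing to the limit in the integrated equations, we find that the limit has bounded $v_r$ and satisfies
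\[
p=P(\theta),\qquad\dot p=e^{i\psi}(u+iv_r)+c,\qquad\tfrac d{dt}(v_r-X\psi)=Yv_r.
\]
Since $P$ is an immersion, $\theta$ is $C^1$ with $|\dot\theta|=|\dot p|\ge u-c$. As $\theta(1)\ge\theta(0)$, it follows that $\dot\theta\ge u-c$. After one more shift of $\psi$ by a multiple of $2\pi$, \eqref{eq:course} holds. We thus have a solution of \eqref{eq:ode} with $z+a\gamma$ bounded.

We finish as in Massera's theorem \cite{massera}. The sequence $z(nL)+2\pi kan$ is a bounded orbit of the increasing map $\Pi$. It is monotone, so it converges to a fixed point. This proves (b). \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:chord}}
After a rotation of the plane we may take $\nu=0$. The function $Z(\theta)=Z_0(\gamma(\theta),\bar z(\theta))$ is $L$-periodic. By the area formula for $\theta\mapsto\re P(\theta)$, the integral equals
\begin{equation}\label{eq:area}
\int_{\mathbb R}\ \sum_{\theta\in[0,L):\ \re P(\theta)=x}\ind\{Z(\theta)\le\zeta\}\operatorname{sgn}\cos\gamma(\theta)\ dx.
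\end{equation}
By Sard's theorem, almost every vertical line meets $P$ transversally in finitely many points. These points are paired by the chords in which the line meets the enclosed region. The region lies to the left of $P$, so $\cos\gamma<0$ at the upper end of a chord and $\cos\gamma>0$ at its lower end.

Let the upper end be $P(\theta_1)$ and the lower end $P(\theta_2)$, with $\theta_1<\theta_2<\theta_1+L$. Write $\gamma(\theta_m)=\gamma_m+2\pi j_m$, with $\gamma_1\in(-3\pi/2,-\pi/2)$ and $\gamma_2\in(-\pi/2,\pi/2)$. The arc $P([\theta_1,\theta_2])$, followed by the chord, is a positively oriented simple closed curve. It has two corners, with exterior angles $\pi/2-\gamma_2$ and $\gamma_1+3\pi/2$, both in $(0,\pi)$.

By the theorem of turning tangents \cite{docarmo}, the turning along the smooth arcs of such a curve and its exterior angles add up to $2\pi$. Hence $\gamma(\theta_2)-\gamma(\theta_1)=\gamma_2-\gamma_1$, that is, $j_1=j_2$. It follows that
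\[
Z(\theta_2)-Z(\theta_1)=\bar z(\theta_2)-\bar z(\theta_1)\le0.
\]
So whenever an upper end contributes $-1$ to the sum in \eqref{eq:area}, the corresponding lower end contributes $+1$. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:mult}}
For $\omega\ge\omega_*$ put
\[
\Omega=\sqrt{1+\omega^2},\quad\epsilon=\frac c\Omega,\quad\lambda=\frac{\nu(\omega)}2,\quad q_0=(1-\epsilon^2)\omega,\quad U=\sqrt{u^2+q_0^2},
\]
\[
R=\frac\pi2-\frac{\pi u^2+2u}{4\omega^2},\qquad s=\frac{\epsilon(\omega+q_0)}U+\frac{Rq_0}{U^2}.
\]
Then $\Omega e^{-i\lambda}=\omega+i$ and $f(\omega,\gamma)=\epsilon\cos(\gamma-\lambda)$. Call a state \emph{deficient} at $\omega$ if $1-H<f(\omega,\gamma)$. Such a state has $q>0$. Write $\xi=q-q_0$, and let $B_\omega^+$ and $B_\omega^-$ be the sets of deficient states with $\xi>0$ and $\xi<0$, respectively.

\paragraph{Step 1: constants.} We claim that
\begin{equation}\label{eq:const}
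R>1.43,\qquad0<s<1,\qquad sq_0\ge u+\tfrac12\epsilon U,\qquad R-s^2\ge\tfrac\pi2(1-s^2).
\end{equation}
By \eqref{eq:norm}, $\omega_*^2=2u^2+6\pi c+4\pi^2-16$, so $\omega>4.8$. The ratio $\omega_*^2/u^2$ decreases with $c$, and its value at $c=\pi/2$ gives $u^2/\omega^2\le\pi^2/(9\pi^2-16)<0.136$. Next, $(3c/2+\pi/4)^2-u^2=(c/2-\pi/4)^2$. Hence $u\le3c/2+\pi/4$ and $20u\le30c+5\pi\le\omega_*^2$. Using $c\le u/2$ we obtain
\[
\epsilon^2<0.034,\qquad c\ge\epsilon\omega\ge c-\frac c{2\omega^2}\ge c-0.0125,\qquad q_0>u.
\]
Since $\epsilon^2\omega^2=c^2-\epsilon^2$, we have
\begin{equation}\label{eq:M}
U^2=\omega^2+M,\qquad M\triangleq\pi c+2\epsilon^2+\epsilon^4\omega^2\in[\pi c,\pi c+1].
\end{equation}
Thus $q_0\le\omega\le U$, and $\rho\triangleq q_0^2/U^2=1-u^2/U^2\ge0.864$.

Now $R\ge\frac\pi2-\frac\pi4(0.136)-0.025>1.43$ and $0<s\le2\epsilon+\pi/(2\omega)<1$. For $c\le\pi/2$,
\[
sq_0-\tfrac12\epsilon U\ge(2\rho-\tfrac12)\epsilon U+R\rho\ge1.228(c-0.0125)+1.235\ge\tfrac32c+\tfrac\pi4\ge u.
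\]
Finally, $s\omega\ge2\epsilon\omega\sqrt\rho+R\rho\ge1.85c+1.2$. Therefore
\[
(\tfrac\pi2-1)s^2\omega^2\ge1.95c^2+2.53c+0.82,\qquad(\tfrac\pi2-R)\omega^2=\tfrac\pi4u^2+\tfrac12u\le1.58c^2+3.22c+0.40.
\]
The difference of the right-hand sides is $0.37c^2-0.69c+0.42$, which is positive since its discriminant is negative. This proves \eqref{eq:const}.

\paragraph{Step 2: an inequality for deficient states.} Let $\chi=\psi-\lambda+\varsigma\arctan(q_0/u)$. We show that every deficient state satisfies
\begin{equation}\label{eq:K}
K\triangleq\xi\cos\chi-\sin\chi>R-s\xi.
\end{equation}
Put $g_1+ig_2=\epsilon\sigma e^{i(\gamma-\lambda)}$, so that $c\sigma\cos\gamma=\omega g_1+g_2$. Deficiency means $\sigma<q+g_1$. Squaring and using \eqref{eq:speed} and $D=c^2+\pi c$, we get
\begin{equation}\label{eq:def}
c^2+\pi c<g_1^2+2(q-\omega)g_1-2g_2.
\end{equation}
By \eqref{eq:course}, $g_1+ig_2=\epsilon W+\epsilon^2(\omega+i)$ with $W=e^{i(\psi-\lambda)}(u+i\varsigma q)$. Since $q-\omega=\xi-\epsilon^2\omega$, the right-hand side of \eqref{eq:def} equals
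\[
\epsilon^2(\re W)^2-\epsilon^4\omega^2-2\epsilon^2+2\epsilon^2\omega\xi+2\epsilon\re[(\xi+i)W].
\]
We use $(\re W)^2\le|W|^2=U^2+2q_0\xi+\xi^2$ and \eqref{eq:M} to obtain
\begin{equation}\label{eq:A}
2\epsilon\re[(\xi+i)W]>A-2\epsilon^2(\omega+q_0)\xi-\epsilon^2\xi^2,\qquad A\triangleq(1-\epsilon^2)M+\epsilon^2.
\end{equation}
By \eqref{eq:M}, $U^2\le\Omega^2+\pi c$, and hence
\begin{equation}\label{eq:Abound}
\frac A{2\epsilon U}\ge\frac\pi2(1-\epsilon^2)\frac\Omega U\ge\frac\pi2\Big(1-\frac{c^2}{\Omega^2}\Big)\Big(1-\frac{\pi c}{2\Omega^2}\Big)\ge\frac\pi2\Big(1-\frac{u^2}{2\omega^2}\Big)\ge R+\frac u{2U^2}.
\end{equation}
On the other hand, $UW=e^{i\chi}(U^2+q_0\xi+i\varsigma u\xi)$ and $K=\re[(\xi+i)e^{i\chi}]$. Since $|\xi|\sqrt{\xi^2+1}\le\xi^2+\frac12$,
\begin{equation}\label{eq:W}
U\re[(\xi+i)W]\le(U^2+q_0\xi)K+u(\xi^2+\tfrac12).
\end{equation}
Combining \eqref{eq:A}--\eqref{eq:W} and using the definition of $s$ gives
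\begin{align*}
(U^2+q_0\xi)K&>U^2R-\epsilon U(\omega+q_0)\xi-(u+\tfrac12\epsilon U)\xi^2\\
&=(U^2+q_0\xi)(R-s\xi)+(sq_0-u-\tfrac12\epsilon U)\xi^2.
\end{align*}
The last term is nonnegative by \eqref{eq:const}, and $U^2+q_0\xi=u^2+qq_0>0$. This proves \eqref{eq:K}. Since $R>1$, no deficient state has $\xi=0$.

\paragraph{Step 3: a trigonometric estimate.} Let $s'\in\{s,-s\}$ and $\eta\ge0$. Suppose that $\vartheta\le\pi$, or that $s'=-s$ and $\vartheta\le3\pi/2$. We claim that
\begin{equation}\label{eq:trig}
\eta(\cos\vartheta+s')-\sin\vartheta>R\quad\Longrightarrow\quad\eta-\vartheta>\tfrac\pi2(1-s').
\end{equation}
Assume the left-hand inequality, and let $N=\eta(1-\cos\vartheta)+\sin\vartheta-\vartheta$. Then $(1+s')(\eta-\vartheta)>R+N-s'\vartheta$. By the last inequality in \eqref{eq:const}, it suffices to prove
\[
N-s'\vartheta+s^2\ge0.
\]
This holds in particular if $N\ge\vartheta^2/4$. There are four cases.
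\begin{itemize}
\item $\pi<\vartheta\le3\pi/2$ and $s'=-s$. Then $\eta(\cos\vartheta+s')-\sin\vartheta\le1<R$, so this case does not occur.
\item $0<\vartheta\le\pi$. Then $\eta(1+\cos\vartheta)>1+\sin\vartheta$. So $\vartheta<\pi$ and
\[
N\ge(1+\sin\vartheta)\tan^2\tfrac\vartheta2+\sin\vartheta-\vartheta=\tan^2\tfrac\vartheta2+2\tan\tfrac\vartheta2-\vartheta\ge\vartheta^2/4.
\]
\item $\vartheta\le0$ and $s'=s$. Then $N\ge0$ and $-s'\vartheta\ge0$.
\item $\vartheta\le0$ and $s'=-s$. Then $\sqrt{\eta^2+1}>R>\sqrt2$, so $\eta>1$. If $|\vartheta|\le1$, then $N\ge1-\cos\vartheta\ge\vartheta^2/4$. If $|\vartheta|>1$, then $N\ge|\vartheta|+1-\sqrt2$, and $N-s|\vartheta|+s^2\ge(1-s+s^2)+1-\sqrt2>0$.
\end{itemize}

\paragraph{Step 4: separation.} We show that there is a real number $\zeta_0(\omega)$ with
\begin{equation}\label{eq:sep}
Z_{\nu(\omega)}>\zeta_0(\omega)\ \text{ on }B_\omega^+,\qquad Z_{\nu(\omega)}<\zeta_0(\omega)\ \text{ on }B_\omega^-.
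\end{equation}
The sets $B^\pm_\omega$ and the function $Z_\nu$ are invariant under $\psi\mapsto\psi+2\pi$. We may therefore take $2\lambda-3\pi/2\le\gamma<2\lambda+\pi/2$, so that $Z_{\nu(\omega)}=z$. Note that $-1/4<\lambda<0$. By \eqref{eq:course}, the angle $\psi+\varsigma\arctan(q/u)$ differs from $\gamma$ by at most $\arcsin(c/u)\le\pi/6$. Hence
\[
|\chi-(\gamma-\lambda)|\le\tfrac\pi6+|\arctan(q/u)-\arctan(q_0/u)|.
\]
On $B^+_\omega$ we have $q>q_0>u$, so $\chi<\frac\pi2+\frac\pi6+\frac\pi4<\pi$. By \eqref{eq:K} we can apply \eqref{eq:trig} with $(\eta,\vartheta,s')=(\xi,\chi,s)$. This gives $\xi-\chi>\frac\pi2(1-s)$.

On $B^-_\omega$ we have $0<q<q_0$, so $-\pi-\chi<\frac\pi2+\frac14+\frac\pi6+\frac\pi2<\frac{3\pi}2$. By \eqref{eq:K} we can apply \eqref{eq:trig} with $(\eta,\vartheta,s')=(-\xi,-\pi-\chi,-s)$. This gives $\xi-\chi<\frac\pi2(1-s)$.

Up to a constant that depends only on $\omega$, the variable $z=q-a\psi$ equals $(1-a)\xi+a(\xi-\chi)$. Since $0<a\le1$ and $\pm\xi>0$ on $B^\pm_\omega$, \eqref{eq:sep} follows.

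\paragraph{Step 5: $B^-_{\omega_*}$ is empty and $B^-_\omega$ grows with $\omega$.} Take a state in $B^-_\omega$, and suppose that $g_1\ge0$. From $\sigma<q_0+\epsilon\sigma$ we get $\sigma<(1+\epsilon)\omega$. Thus
\[
g_1^2+2(q-\omega)g_1\le g_1(g_1-2\epsilon^2\omega)\le\epsilon^2\omega^2(1+\epsilon)(1-\epsilon)\le c^2,\qquad2|g_2|\le2(1+\epsilon)c<\pi c.
\]
This contradicts \eqref{eq:def}. So $g_1<0$, and consequently $\sigma+|g_1|<q<\omega$.

Put $C=-\cos(\gamma-\lambda)>0$ and $S=\sin(\gamma-\lambda)$. Then \eqref{eq:def} gives
\[
c^2+\pi c<2\epsilon\sigma\big[(\omega-\sigma)C+|S|\big]\le2\epsilon\omega\big[\tfrac14\omega C+|S|\big].
\]
Since $\epsilon\omega\le c$, it follows that
\begin{equation}\label{eq:low}
2(c+\pi)<\omega C+4|S|\le\sqrt{\omega^2+16}.
\end{equation}
Hence $\omega>\omega_*$, so $B^-_{\omega_*}$ is empty.

By \eqref{eq:low} we also have $\omega C>2\pi-4>1$. Therefore $\Omega\cos(\gamma-\nu(\omega))=-\omega C-S<0$. By \eqref{eq:df}, $f(\omega,\gamma)$ increases with $\omega$ as long as the state lies in $B^-_\omega$. The function $q_0=\omega-c^2\omega/(1+\omega^2)$ is increasing too. So neither of the two strict inequalities that define $B^-_\omega$ can fail as $\omega$ increases. This shows that $B^-_\omega\subset B^-_{\omega'}$ for $\omega'\ge\omega$. Moreover, $\cos(\gamma-\nu(\omega'))\neq0$ for all these $\omega'$. The integer $j$ in \eqref{eq:Z} therefore stays constant, and so does $Z_{\nu(\omega')}(\gamma,z)$.

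\paragraph{Step 6: conclusion.} Define $\zeta(\omega)=\sup_{B^-_\omega}Z_{\nu(\omega)}$, with $\sup\emptyset=-\infty$. This function is nondecreasing by Step~5. By \eqref{eq:sep}, $\zeta(\omega)<\infty$ and $Z_{\nu(\omega)}>\zeta(\omega)$ on $B^+_\omega$. Suppose that some state has $f(\hat\omega,\gamma)>1-H$.

If $\hat\omega=\infty$, then $1-H<0$, and the state lies in $B^-_\omega$ for all large $\omega$. Then $Z_{\nu(\omega)}\le\zeta(\omega)$ for these $\omega$, which contradicts $\hat\omega=\infty$.

If $\hat\omega<\infty$, the state is deficient at $\hat\omega$. By Step~2 and continuity, it lies either in $B^+_\omega$ for all $\omega\ge\omega_*$ near $\hat\omega$, or in $B^-_\omega$ for all such $\omega$. In the first case $Z_{\nu(\omega)}>\zeta(\omega)$ throughout a neighbourhood of $\hat\omega$ in $[\omega_*,\infty)$. In the second case $\hat\omega>\omega_*$ by Step~5, and $Z_{\nu(\omega)}\le\zeta(\omega)$ for some $\omega<\hat\omega$. Both contradict the definition of $\hat\omega$ as an infimum. \hfill$\blacksquare$

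\end{document}
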